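# A short proof of the MISE expansions for higher-order bias-corrected kernel type density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2019) derived the asymptotic mean integrated squared errors (MISEs) of additive, Terrell–Scott type and Jones–Foster type bias corrections, of any order $p\ge2$, for asymmetric kernel density estimators on $[0,1]$ or $[0,\infty)$. We give a short, self-contained proof of this result under their assumptions on the kernel, the density and the smoothing parameters. As in their paper, the two nonnegative estimators require a lower bound on the density and, on $[0,\infty)$, a weighted MISE. The proof linearizes these estimators once, about the mean. Its stochastic part is the same for every $p$ and for both supports, and uses only second and fourth moments and Bernstein's inequality.

*Keywords:* nonparametric density estimation; asymmetric kernel; higher-order bias correction; delta method

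*MSC:* 62G07; 62G20

## 1. Introduction

An asymmetric kernel density estimator (KDE), such as the beta or gamma KDE of Chen (1999, 2000), avoids boundary bias by using a kernel with the same support as the density $f$. With smoothing parameter $\beta$, its bias is of order $\beta$ and its MISE is of order $n^{-4/5}$. Further smoothness of $f$ does not help in general; see Ouimet (2026) for a minimax statement in the gamma case. The bias can be reduced by combining estimators with different smoothing parameters, either linearly (Schucany and Sommers (1977)) or in a way that preserves nonnegativity (Terrell and Scott (1980), Jones and Foster (1993)). For asymmetric kernels, corrections of order two were studied by Hirukawa (2010), Hirukawa and Sakudo (2014), Igarashi (2016), and Igarashi and Kakizawa (2015, 2018), among others.

Igarashi and Kakizawa (2019), hereafter IK, treated every order $p\ge2$.[^1] Their main result (Theorems 7, 10 and 10′) expands the MISEs of the additive, Terrell–Scott (TS) type and Jones–Foster (JF) type estimators. Under the conditions recalled in Section 2, it gives the rate $n^{-4p/(4p+1)}$. The difficulty lies in the two nonlinear estimators. IK expand each of them to order $p$ about $f(x)$, so that bias and noise are mixed in every term. The resulting polynomials and remainders are estimated in four lemmas (A.5, A.5′, A.8 and A.8′), whose proofs are placed in a separate supplement. We know of no other proof for general $p$ that controls the moments of the remainders.

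Here we reprove the result without these expansions. Each nonlinear estimator is a smooth homogeneous function $\Phi$ of a vector $Y$ of uncorrected KDEs, and the gradient of $\Phi$ on the diagonal gives the additive estimator. We separate the constant $\Phi(E[Y])$ from the fluctuation $\Phi(Y)-\Phi(E[Y])$. The order $p$ matters only for the constant, which requires a power series calculation with no random terms. For the fluctuation, one linearization suffices (Lemma A.1). Dominated convergence then gives all the MISE expansions in one argument.

The ingredients are classical. Terrell and Scott (1980) already expanded their estimator about the means, and Hirukawa (2010) and Hirukawa and Sakudo (2014) followed them for $p=2$. Splitting off a large-deviation event is the usual way to justify the delta method for moments (Cramér (1946, Section 27.7), Oehlert (1992)). From IK we take the framework, the standard calculations in Lemma 1, the truncation of the half-line, and the idea of offsetting a crude bound on the estimator by an exponential inequality. Our contribution is a uniform linearization that makes their higher-order stochastic expansions unnecessary.

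Section 2 lists the assumptions. Section 3 states the MISE theorem, preceded by the pointwise results that the same argument yields. Section 4 compares the statements with those of IK; one of their pointwise variance remainders needs a bounded second derivative, which the MISE theorem assumes anyway. All proofs are in the Appendix.

**Notation** Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The letter $C$ denotes a positive constant, not depending on $n$ or $x$, which may change from line to line. A term is $O(\beta^\infty)$ if it is $O(\beta^m)$ for every $m$. We write $V[\cdot]$ for the variance, $\chi_A$ for an indicator, $|\cdot|$ for the maximum norm of a vector, and $\mathbf 1=(1,\dots,1)$.

[^1]: A journal version is Igarashi and Kakizawa (2020). Our numbering and comments refer to the discussion paper only.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal S=[0,\infty)$ or $[0,1]$, and put $\psi(x)=x$ or $x(1-x)$, respectively. Let $\beta\to0$ and $n\beta\to\infty$. For densities $K(\cdot;x,\beta)$ on $\mathcal S$, define

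$$\widehat f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\qquad \mu_j=\int_{\mathcal S}(s-x)^jK(s;x,\beta)\,ds,$$

$$J_{a,a'}(x)=\int_{\mathcal S}K(s;x,\beta/a)K(s;x,\beta/a')\,ds,\qquad V(x;f)=\frac{f(x)}{2\sqrt{\pi\psi(x)}},\qquad \lambda_{a,a'}=\Big(\frac{2aa'}{a+a'}\Big)^{1/2}.$$

### 2.1. Assumptions

Fix an integer $p\ge2$. The $O$-terms in A3 and A4 are uniform in $s$ and $x$.

**A1.** (i) $K(s;x,\beta)\le C/\beta$. (ii) $K(s;x,\beta)\le C\{\beta\psi(x)\}^{-1/2}$ if $\psi(x)>0$.

**A2.** For all $a,a'>0$, there is a function $\varsigma_{a,a'}$ such that, with $x$ allowed to depend on $n$,

$$J_{a,a'}(x)=\begin{cases}\dfrac{\lambda_{a,a'}\beta^{-1/2}}{2\sqrt{\pi\psi(x)}}+O(\beta^{1/2}\psi^{-3/2}(x)),&\psi(x)/\beta\to\infty,\\[2mm] \beta^{-1}\varsigma_{a,a'}(\kappa)[1+\chi_{\{\psi(x)>0\}}o(1)],&\psi(x)/\beta\to\kappa<\infty.\end{cases}$$

**A3.** If $\mathcal S=[0,\infty)$, then $\int_{\beta^{-\tau}}^\infty K(s;x,\beta)\,dx=O(\beta^{\tau\nu}s^\nu)$, $s>0$, for all $\nu>1$ and $\tau\in(0,1)$.

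**A4.** (i) $\mu_1=O(\beta)$ and $\mu_2=O(\beta\{\psi(x)+\beta\})$.

(ii) For $j=1,\dots,2p$ and $j=2p+2$,

$$\mu_j=\sum_{k=\lceil j/2\rceil}^p\zeta_{j,k}(x)\beta^k+O(\{\beta(1+x)\}^{p+1}),$$

where the $\zeta_{j,k}$ are polynomials not depending on $\beta$. If $\mathcal S=[0,\infty)$, then $\zeta_{j,k}(x)$ is a multiple of $x^{j-k}$ for $k\le j$ and is zero for $k>j$.

**A5.** (i) $f,f',\dots,f^{(2p)}$ are bounded and continuous.

(ii) $f^{(2p)}$ is Hölder continuous with exponent $\eta\in(0,1]$.

(iii) If $\mathcal S=[0,\infty)$, then $x^{j-p}f^{(j)}(x)$ is square integrable for $p\le j\le2p$, and $\int_0^\infty x^\nu f(x)dx<\infty$ for some $\nu>2p(2p+1+\eta)/\eta$.

**A5′.** $f$ and $f'$ are bounded and continuous.

Assumption A4 follows from IK's A4[$p$], and the others are theirs.[^2] IK's Section 4 discusses these conditions for the gamma, beta and other kernels.

The nonlinear estimators, indexed by $\#=TS,JF$, involve a regularizing constant $\epsilon>0$ and are studied on

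$$\mathcal I_\beta=\{x\in\mathcal S: x\le r_\beta,\ f(x)\ge\varrho\beta^{\iota_0}\}.$$

Here $\varrho>0$ and $\iota,\iota_0\ge0$ are constants, and $r_\beta=O(\beta^{-\iota})$ is constant or tends to infinity. Put $c_{p,TS}=0$, and let $c_{p,JF}$ be the largest odd integer less than $p$. As an exception, $c_{2,JF}=0$ if the constants of Section 3 satisfy $a_2<a_1=1$.

**A6.** $\beta\propto n^{-\iota_1}$ and $\epsilon\propto\beta^{\iota_2}$, where, with $\theta=c_{p,\#}(1+\iota_2)$,

$$\iota<\frac{\eta}{2p+\eta},\quad p\iota_0+(p+1)\iota<1,\quad \iota_2>1+(p-1)(\iota+\iota_0),\quad 0<\iota_1<\frac1{1+\iota_0+\theta}.$$

(Take $\eta=1$ when A5(ii) is not imposed.)

**A7.** $f\ge\varrho\beta^{\iota_0}$ on $\mathcal S\cap[0,r_\beta]$. The weight $w\ge0$ is a fixed bounded function on $\mathcal S$ with $\int_{\mathcal S\cap(r_\beta,\infty)}w=O(\exp(-\beta^{-A}))$ for some $A>\theta$. Finally, $wB_\#^2$ is integrable, where $B_\#$ is defined in Section 3.

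On $[0,1]$ we take $r_\beta=1$, $\iota=\iota_0=0$ and $w\equiv1$, so that A7 amounts to $\min f>0$.

[^2]: A4(i) is the form in which IK use their A4′[1] in the proof of their Lemma A.2. On $[0,1]$ the printed A4′[1] gives only $\mu_2=O(\beta)$, and we read it as A4(i). This does not concern the MISE theorem, which assumes A4[$p$].

### 2.2. The uncorrected estimator

Let $\gamma_k(x)=\sum_{j=1}^{2k}\zeta_{j,k}(x)f^{(j)}(x)/j!$. Under A4(ii) and A5(i), $|\gamma_k(x)|\le C(1+x)^k$.

**Lemma 1** *The following hold uniformly in $x\in\mathcal S$.*

(i) *Under A4 and A5(i,ii),*

$$E[\widehat f_\beta(x)]=f(x)+\sum_{k=1}^p\beta^k\gamma_k(x)+O(\{\beta(1+x)\}^{p+\eta/2}).$$

(ii) *Under A1, A4(i) and A5′, for fixed $a,a'>0$,*

$$n\,Cov[\widehat f_{\beta/a}(x),\widehat f_{\beta/a'}(x)]=f(x)J_{a,a'}(x)+O(1).$$

## 3. The three bias corrections

Fix distinct positive numbers $a_1,\dots,a_p$, and let $c_k=a_k^{p-1}/\prod_{j\ne k}(a_k-a_j)$. These are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $1/a_k$. Hence

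$$\sum_{k=1}^pc_k=1,\qquad \sum_{k=1}^p\frac{c_k}{a_k^\ell}=0\quad(1\le\ell<p),\qquad \sum_{k=1}^p\frac{c_k}{a_k^p}=b:=\frac{(-1)^{p-1}}{a_1\cdots a_p}.\tag{1}$$

The last identity comes from the polynomial $t^p-\prod_k(t-1/a_k)$, which has degree less than $p$. With $P(u)=\sum_{j=1}^{p-1}(-1)^{j-1}u^j/j$, the estimators are

$$\widehat f_{ADD}=\sum_{k=1}^pc_k\widehat f_{\beta/a_k},\qquad \widehat f_{TS}=\prod_{k=1}^p\Big(\widehat f_{\beta/a_k}+\frac\epsilon{a_k}\Big)^{c_k},\qquad \widehat f_{JF}=(\widehat f_\beta+\epsilon)\exp\Big\{P\Big(\frac{\widehat f_{ADD}}{\widehat f_\beta+\epsilon}-1\Big)\Big\}.$$

Their bias coefficients are

$$B_{ADD}=b\gamma_p,\qquad B_{TS}=b\sum_{j=1}^p\frac{(-1)^{j-1}}{jf^{j-1}}\sum_{\ell_1+\dots+\ell_j=p}\gamma_{\ell_1}\cdots\gamma_{\ell_j},\qquad B_{JF}=b\gamma_p+\frac{\gamma_1^p}{pf^{p-1}},$$

where the $\ell_i$ are positive integers. The variance coefficients are[^3]

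$$\lambda=\sum_{j,k=1}^pc_jc_k\lambda_{a_j,a_k},\qquad \upsilon(\kappa)=\sum_{j,k=1}^pc_jc_k\varsigma_{a_j,a_k}(\kappa).$$

Set $a_0=1$ for $\#=JF$ and $a_0=a_1$ otherwise, and write $v(x)=\sum_{k=0}^pV[\widehat f_{\beta/a_k}(x)]$ and

$$\omega_\beta(x)=\beta^{\eta/2}(1+x)^{p+\eta/2}+\beta^{1-\iota_0p}(1+x)^{p+1}+\beta^{\iota_2-1-\iota_0(p-1)}(1+x)^{p-1}.$$

By the first three inequalities in A6, $\omega_\beta\to0$ uniformly on $\mathcal I_\beta$.

[^3]: We have $\lambda=2\sqrt\pi\int(\sum_kc_k\phi_k)^2>0$, where $\phi_k$ is the $N(0,1/a_k)$ density.

### 3.1. Pointwise properties

**Theorem 1** (i) *Assume A4 and A5(i,ii). Then, uniformly on $\mathcal S$,*

$$Bias[\widehat f_{ADD}(x)]=\beta^pB_{ADD}(x)+O(\{\beta(1+x)\}^{p+\eta/2}).$$

*If A1(i) and A6 also hold, then, for $\#=TS,JF$ and uniformly on $\mathcal I_\beta$,*

$$Bias[\widehat f_\#(x)]=\beta^pB_\#(x)+O\big(\beta^p\omega_\beta(x)+v(x)/f(x)\big).$$

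(ii) *Assume A1, A2, A4(i) and A5′. Then*

$$V[\widehat f_{ADD}(x)]=\begin{cases}n^{-1}\beta^{-1/2}\lambda V(x;f)[1+O(\beta/\psi(x))]+O(n^{-1}),&\psi(x)/\beta\to\infty,\\ n^{-1}\beta^{-1}f(x)[\upsilon(\kappa)+\chi_{\{\psi(x)>0\}}o(1)]+O(n^{-1}),&\psi(x)/\beta\to\kappa.\end{cases}$$

*If A6 also holds, then, for $\#=TS,JF$ and uniformly on $\mathcal I_\beta$,*

$$V[\widehat f_\#(x)]=V[\widehat f_{ADD}(x)]+O\Big(\Big[\frac{\{\beta(1+x)\}^\alpha}{f(x)}+\{n\beta f(x)\}^{-1/2}\Big]v(x)+\beta^\infty\Big)$$

*with $\alpha=1/2$. One may take $\alpha=1$ if $f$ has a bounded second derivative, in particular under A5(i).*

**Theorem 2** *Assume A1, A2, A4(i) and A5′, and fix $x\in\mathcal S$. For $\#=TS,JF$, assume also $f(x)>0$ and A6 with $\iota=\iota_0=0$. Then, for $\#=ADD,TS,JF$,*

$$\begin{aligned}(n\beta^{1/2})^{1/2}\{\widehat f_\#(x)-E[\widehat f_\#(x)]\}&\xrightarrow{d}N(0,\lambda V(x;f))&&\text{if }\psi(x)>0,\\ (n\beta)^{1/2}\{\widehat f_\#(x)-E[\widehat f_\#(x)]\}&\xrightarrow{d}N(0,\upsilon(0)f(x))&&\text{if }\psi(x)=0.\end{aligned}$$

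### 3.2. The MISE

**Theorem 3** *Assume A1, A2, A4 and A5(i,ii). For $\#=ADD$, assume A3 and A5(iii), and put $w\equiv1$. For $\#=TS,JF$, assume A6 and A7. Then*

$$\int_{\mathcal S}w(x)E[\{\widehat f_\#(x)-f(x)\}^2]\,dx=\beta^{2p}\mathcal B+n^{-1}\beta^{-1/2}\mathcal V+o(\beta^{2p}+n^{-1}\beta^{-1/2}),$$

*where $\mathcal B=\int_{\mathcal S}wB_\#^2$ and $\mathcal V=\lambda\int_{\mathcal S}w(x)V(x;f)dx$. If $\mathcal B>0$, the sum of the two leading terms is smallest at $\beta=\{\mathcal V/(4p\mathcal Bn)\}^{2/(4p+1)}$, where it equals*

$$\frac{4p+1}{4p}(4p\mathcal B)^{1/(4p+1)}(\mathcal V/n)^{4p/(4p+1)}.$$

**Remark 1** Assumption A6 permits $\iota_1=2/(4p+1)$ exactly when $\iota_0+\theta<2p-1/2$. This is automatic if $c_{p,\#}=0$. Otherwise a suitable $\iota_2$ exists whenever

$$\iota_0+c_{p,\#}\{2+(p-1)(\iota+\iota_0)\}<2p-1/2.$$

This covers $\iota=\iota_0=0$ and all the cases in IK's Remark 4.

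## 4. Concluding remarks

### 4.1. Relation to the statements of IK

Theorem 3 contains IK's Theorems 7, 10 and 10′. It is slightly stronger: their upper bound on $\iota_1$ has $2\iota_0$ where A6 has $\iota_0$, and we do not need A3 or A5(iii) for the nonlinear estimators. Theorem 2 corresponds to their Theorems 6, 9 and 9′, without their lower bound on $\iota_1$.

Theorem 1 corresponds to their Theorems 5, 8 and 8′. Since $f\ge\varrho\beta^{\iota_0}$ on $\mathcal I_\beta$, our remainders are bounded by theirs, subject to two points that are treated in Appendix A.4.

- We obtain the remainders of their Theorems 8(ii) and 8′(ii) when $f''$ is bounded. IK state them under A5′ alone, but they can fail there.
- Their sums of variances omit $k=0$. This matters only for the JF-type estimator when no $a_k$ equals one, and the extra term can then be removed.

### 4.2. The weight on the half-line

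IK ask in their Remark 5 whether the nonlinear estimators admit the expansion with $w\equiv1$ on $[0,\infty)$. With $\epsilon>0$ they do not. Under A3, each $\widehat f_{\beta/a_k}$ is almost surely integrable at infinity, so all of them are at most $\epsilon$ on a set of infinite Lebesgue measure. On that set the definitions give $\widehat f_\#\ge\epsilon/C$. A bounded density is square integrable, so $\int_0^\infty(\widehat f_\#-f)^2=\infty$ almost surely.

## Appendix A.1. Proof of Lemma 1

(i) If $\beta(1+x)>1$, every term in the assertion is $O(\{\beta(1+x)\}^p)$, and there is nothing to prove. Otherwise, Taylor's theorem, A5(ii) and Jensen's inequality give

$$\Big|E[\widehat f_\beta(x)]-f(x)-\sum_{j=1}^{2p}\frac{\mu_jf^{(j)}(x)}{j!}\Big|\le C\int_{\mathcal S}|s-x|^{2p+\eta}K(s;x,\beta)ds\le C\mu_{2p+2}^{(2p+\eta)/(2p+2)}.$$

Insert A4(ii) and collect the powers of $\beta$.

(ii) Put $h=[\beta\{\psi(x)+\beta\}]^{1/2}$. The two parts of A1 give $K(s;x,\beta/a)\le C/h$, and A4(i) gives $\int|s-x|K(s;x,\beta/a')ds\le Ch$. Since $f$ is Lipschitz,

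$$\int_{\mathcal S}K(s;x,\beta/a)K(s;x,\beta/a')\{f(s)-f(x)\}ds=O(1).$$

The product of the two means is at most $(\sup f)^2$, and the result follows. □

## Appendix A.2. Two lemmas for the nonlinear estimators

Throughout this section, $\#=TS,JF$, and A1(i), A4(i), A5′ and A6 hold. We suppress the argument $x$.

For $y=(y_0,\dots,y_p)\in(0,\infty)^{p+1}$, put $L(y)=\sum_{k=1}^pc_ky_k$ and $u=L(y)/y_0-1$. Let $\Phi$ be

$$\Phi_{TS}(y)=\prod_{k=1}^py_k^{c_k}\qquad\text{or}\qquad\Phi_{JF}(y)=y_0e^{P(u)}.$$

Both functions are smooth and homogeneous of degree one. With $Y_k=\widehat f_{\beta/a_k}+\epsilon/a_k$, we have $\widehat f_\#=\Phi(Y)$ and, by (1), $\widehat f_{ADD}=L(Y)$. Since $P(u)=\log(1+u)+(-u)^p/p+O(|u|^{p+1})$,

$$\Phi_{JF}(y)=L(y)\exp\{(-u)^p/p+O(|u|^{p+1})\}\qquad\text{as }y\to\mathbf 1.\tag{A.1}$$

Thus $\nabla\Phi(\mathbf 1)\cdot y=L(y)$ for $\Phi_{JF}$, and direct differentiation gives the same for $\Phi_{TS}$.

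We first record a crude bound, valid on all of $\mathcal S$:

$$0\le\widehat f_\#\le M:=\beta^{-C}\exp(C\beta^{-\theta}).$$

Indeed, $\epsilon/C\le Y_k\le C/\beta$, which settles the TS case. In the JF case, $|u|\le C/(\beta\epsilon)$ at $y=Y$, and the terms of even degree in $P$ are nonpositive. Hence $P(u)\le C(\beta\epsilon)^{-c_{p,JF}}\le C\beta^{-\theta}$. In the exceptional case $p=2$ and $a_2<a_1=1$, we have $c_2<0$ and $Y_0=Y_1$, so $P(u)=u\le c_1$. We use $M$ only through

$$M^2\exp(-\beta^{-A}/C)=O(\beta^\infty)\qquad\text{for every }A>\theta.\tag{A.2}$$

For $x\in\mathcal I_\beta$, put

$$Z=Y/f,\qquad z=E[Z],\qquad \xi=Z-z,\qquad d=|z-\mathbf 1|,\qquad N=n\beta f.$$

We have $|E[\widehat f_\beta]-f|\le C\mu_2^{1/2}$, and $|E[\widehat f_\beta]-f|\le C(|\mu_1|+\mu_2)$ if $f''$ is bounded. Also $\epsilon=O(\beta)$. With $\alpha$ as in Theorem 1, it follows that

$$d\le C\{\beta(1+x)\}^\alpha/f,\qquad N\ge\beta^{-A_0}/C,\qquad A_0:=1/\iota_1-1-\iota_0>\theta.\tag{A.3}$$

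Since $2\iota_0+\iota<1$, we have $d\to0$ and $N\to\infty$ uniformly on $\mathcal I_\beta$.

Write $\overline\Delta=\widehat f_{ADD}-E[\widehat f_{ADD}]=fL(\xi)$. The first lemma handles all the randomness.

**Lemma A.1** *We have $\widehat f_\#=f\Phi(z)+\overline\Delta+T$, where, uniformly on $\mathcal I_\beta$,*

$$E[T]=O(v/f+\beta^\infty),\qquad E[T^2]=O\big((d^2+N^{-1})v+\beta^\infty\big).$$

**Proof** Each $Z_k$ is an average of $n$ i.i.d. variables with values in $[0,Cn/N]$ and mean $z_k\le2$. Their second moment is therefore at most $Cn/N$. Expanding the fourth power of the centred average, we obtain

$$E[\xi_k^2]\le C/N,\qquad E[\xi_k^4]\le(C/N)^2E[\xi_k^2]+3(E[\xi_k^2])^2\le CE[\xi_k^2]/N.\tag{A.4}$$

Bernstein's inequality (Boucheron et al. (2013, Section 2.8)) states that a sum of independent centred variables, each bounded in modulus by $m$, with total variance $\sigma^2$, exceeds $t$ in modulus with probability at most $2\exp\{-t^2/(2\sigma^2+2mt/3)\}$. For $\xi_k$, both $m$ and $\sigma^2$ are at most $C/N$. By (A.2) and (A.3),

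$$M^2\Pr(|\xi|>1/4)\le CM^2e^{-N/C}=O(\beta^\infty).\tag{A.5}$$

Let $R=\Phi(Z)-\Phi(z)-\nabla\Phi(z)\cdot\xi$. We claim that

$$|R|\le C|\xi|^2+(M/f)\chi_{\{|\xi|>1/4\}}.\tag{A.6}$$

If $|\xi|\le1/4$, this is Taylor's theorem on the cube $[1/2,3/2]^{p+1}$. If $|\xi|>1/4$, then $0\le\Phi(Z)\le M/f$, and the other two terms of $R$ are at most $C(1+|\xi|)\le C|\xi|^2$ in modulus.

Since $\sum_kE[\xi_k^2]=v/f^2$, (A.4)–(A.6) give

$$E[|fR|]=O(v/f+\beta^\infty),\qquad E[(fR)^2]=O(v/N+\beta^\infty).\tag{A.7}$$

By homogeneity, $\widehat f_\#=f\Phi(Z)$, so

$$T=f\{\nabla\Phi(z)-\nabla\Phi(\mathbf 1)\}\cdot\xi+fR.$$

The first term has mean zero and second moment $O(d^2v)$, and (A.7) bounds the second. □

The second lemma involves no randomness.

**Lemma A.2** *If A4 and A5(i,ii) also hold, then $f\Phi(z)=f+\beta^pB_\#+O(\beta^p\omega_\beta)$ uniformly on $\mathcal I_\beta$.*

**Proof** Put $\delta=\beta(1+x)/f$, which tends to zero uniformly, and

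$$q_1=\frac{\beta\gamma_1+\epsilon}f,\qquad q_j=\frac{\beta^j\gamma_j}f\quad(2\le j\le p),\qquad q(t)=\sum_{j=1}^pq_jt^j,\qquad y_k=1+q(1/a_k).$$

As $f$ is bounded, $q_j=O(\delta^j)$. Lemma 1(i) gives $f|z-y|\le C\{\beta(1+x)\}^{p+\eta/2}\le C\beta^p\omega_\beta$. Since $\Phi$ is Lipschitz near $\mathbf 1$, we may replace $z$ by $y$. We show that

$$\Phi(y)=1+H_\#+O(\delta^{p+1}),\tag{A.8}$$

where

$$H_{TS}=b\sum_{j=1}^p\frac{(-1)^{j-1}}j\sum_{\ell_1+\dots+\ell_j=p}q_{\ell_1}\cdots q_{\ell_j},\qquad H_{JF}=bq_p+\frac{q_1^p}p.$$

*TS-type.* For bounded $t$, $\log\{1+q(t)\}$ equals $\sum_{j=1}^p(-1)^{j-1}q^j(t)/j$ up to $O(\delta^{p+1})$. This polynomial in $t$ has no constant term, and its coefficient of $t^m$ is $O(\delta^m)$. Set $t=1/a_k$ and sum with the weights $c_k$. By (1), the terms of degree less than $p$ vanish, and the coefficient of $t^p$ is multiplied by $b$. Thus $\log\Phi(y)=H_{TS}+O(\delta^{p+1})$. Since $H_{TS}=O(\delta^p)$, (A.8) follows.

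*JF-type.* By (1), $L(y)=1+bq_p$. Also $y_0=1+q_1+O(\delta^2)$, so $u=-q_1+O(\delta^2)$. Now (A.1) gives (A.8).

In both cases $H_\#$ is a linear combination of products $q_{\ell_1}\cdots q_{\ell_j}$ with $\ell_1+\dots+\ell_j=p$. Deleting $\epsilon$ from $q_1$ therefore changes $fH_\#$ by $O(\epsilon\delta^{p-1})$, and turns it into $\beta^pB_\#$. Finally, $f\delta^{p+1}$ and $\epsilon\delta^{p-1}$ are bounded by $C\beta^p$ times the second and third terms of $\omega_\beta$, respectively. □

## Appendix A.3. Proofs of Theorems 1–3

**Proof of Theorem 1** For the additive estimator, (i) follows from Lemma 1(i) and (1), and (ii) from Lemma 1(ii) and A2. For the other two, (i) follows from Lemmas A.1 and A.2. For (ii), Lemma A.1 gives

$$V[\widehat f_\#]-V[\widehat f_{ADD}]=2Cov[\overline\Delta,T]+V[T].$$

Here $E[\overline\Delta^2]\le Cv$, and $v\le C/(n\beta)$ is bounded. By the Cauchy–Schwarz inequality, the right side is $O((d+N^{-1/2})v+\beta^\infty)$. Now use (A.3). □

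**Proof of Theorem 2** Let $m_n=n\beta^{1/2}$ if $\psi(x)>0$, and $m_n=n\beta$ otherwise. By A1, $m_n^{1/2}\overline\Delta$ is a sum of independent centred variables, each bounded by $Cm_n^{-1/2}\to0$. Its variance converges by Theorem 1(ii), so Lindeberg's theorem settles the additive case. For $\#=TS,JF$, choose $\varrho$ and a constant $r_\beta$ such that $x\in\mathcal I_\beta$. Since $m_nv=O(1)$, Lemma A.1 gives $m_nV[T]\to0$, and the limit is unchanged. □

**Proof of Theorem 3** Put $\rho=\beta^{2p}+n^{-1}\beta^{-1/2}$ and $D=\mathcal S\cap[0,r_\beta]$. For the additive estimator, $r_\beta$ is ours to choose. We take $r_\beta=1$ on $[0,1]$, and on $[0,\infty)$ we take

$$r_\beta=\big(\beta/\max_ka_k\big)^{-\tau},\qquad \frac{2p}\nu<\tau<\frac\eta{2p+1+\eta},$$

which is possible by A5(iii). In every case $w\chi_D\to w$ almost everywhere, and $\beta^{1/2}\int_Dw\to0$. Also $\mathcal B<\infty$, by A5 or A7.

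*Step 1: $\mathcal S\setminus D$ contributes $o(\beta^{2p})$.* For $\#=TS,JF$, its contribution is at most $(M+\sup f)^2\int_{\mathcal S\setminus D}w$, which is $O(\beta^\infty)$ by A7 and (A.2). For $\#=ADD$, A1(i) gives

$$E[\widehat f_{\beta/a_k}^{\,2}]\le\{C/(n\beta)+\sup f\}E[\widehat f_{\beta/a_k}].$$

The mean squared error is therefore at most $C(f+\sum_kE[\widehat f_{\beta/a_k}])$. By Markov's inequality, Fubini's theorem and A3, the integral of this bound over $(r_\beta,\infty)$ is at most $C\beta^{\tau\nu}\int s^\nu f(s)ds=o(\beta^{2p})$.

*Step 2: the leading terms.* By A1(ii), $\beta^{1/2}fJ_{a,a'}\le Cf\psi^{-1/2}$, which is integrable because $f$ is a bounded density. By A2, the left side converges to $\lambda_{a,a'}V(x;f)$ at each interior point. Lemma 1(ii) and dominated convergence give

$$n\beta^{1/2}\int_Dw\,Cov[\widehat f_{\beta/a},\widehat f_{\beta/a'}]\to\lambda_{a,a'}\int_{\mathcal S}w(x)V(x;f)dx.$$

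In particular, $\int_Dwv=O(\rho)$. Write $\|G\|^2=\int_DwE[G^2]$. Since $\overline\Delta$ is centred,

$$\|\beta^pB_\#+\overline\Delta\|^2=\beta^{2p}\int_DwB_\#^2+\int_DwV[\widehat f_{ADD}]=\beta^{2p}\mathcal B+n^{-1}\beta^{-1/2}\mathcal V+o(\rho).$$

*Step 3: the remainder.* Let $U=\widehat f_\#-f-\beta^pB_\#-\overline\Delta$. By the triangle inequality, it remains to show that $\|U\|^2=o(\rho)$. For $\#=ADD$, Theorem 1(i) gives

$$\|U\|^2\le C\beta^{2p+\eta}(1+r_\beta)^{2p+1+\eta}=o(\beta^{2p}).$$

For $\#=TS,JF$, we have $D=\mathcal I_\beta$, and $w$ is integrable by A7. Lemmas A.1 and A.2 give

$$\|U\|^2\le C\beta^{2p}\sup_D\omega_\beta^2+C\sup_D(d^2+N^{-1})\int_Dwv+O(\beta^\infty)=o(\rho).$$

This proves the expansion. The minimizer is found by differentiating in $\beta$. □

## Appendix A.4. Details for Section 4.1

Nothing in this section is used in the proofs above.

**The variance remainder under A5′ alone.** Take the gamma kernel, $\#=TS$, $p=2$, $(a_1,a_2)=(1,1/2)$, $x=1$, $\beta=n^{-1/4}$ and $\epsilon=\beta^2$. Then $v\asymp\beta^{7/2}$, and IK's Theorem 8(ii) asserts that

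$$V[\widehat f_{TS}]-V[\widehat f_{ADD}]=O(\beta^5+\beta v)=O(\beta v).$$

Let $f$ satisfy A5′, with $f(1)>0$ and $f(s)=f(1)+|s-1|^{3/2}$ near $1$. If $S$ has density $K(\cdot;1,\beta)$, then $(S-1)/\sqrt\beta$ is asymptotically standard normal and has bounded second moment. Hence $E[\widehat f_\beta(1)]-f(1)$ is asymptotic to a positive multiple of $\beta^{3/4}$, and $t=z_1/z_2$ satisfies $|t-1|\asymp\beta^{3/4}$. Since $\Phi(y)=y_1^2/y_2$ and $N\asymp\beta^{-3}$, (A.7) gives $V[\widehat f_{TS}]=V[2tY_1-t^2Y_2]+O(\beta^{3/2}v)$. Therefore

$$V[\widehat f_{TS}]-V[\widehat f_{ADD}]=4(t-1)Cov[Y_1-Y_2,\,2Y_1-Y_2]+O(\beta^{3/2}v).$$

By Lemma 1(ii) and A2, the covariance is asymptotic to $(2-\sqrt6+2^{-1/2})n^{-1}\beta^{-1/2}V(1;f)$, and the constant is nonzero. The difference thus has exact order $\beta^{3/4}v$, which is not $O(\beta v)$. The beta kernel at $x=1/2$ gives the same conclusion for their Theorem 8′(ii).

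**The term $k=0$.** Let $\#=JF$, and suppose that no $a_k$ equals one. IK take $a_1=1$ when $p=2$, so $p\ge3$.

In Theorem 1(ii), all the terms of $v$ have the same order. With $h$ as in Appendix A.1, Chebyshev's inequality puts mass at least $3/4$ of the kernel on an interval of length $Ch$. The Cauchy–Schwarz inequality and A1 then give $J_{a,a}\asymp1/h$. Since $f/h\to\infty$ uniformly on $\mathcal I_\beta$, Lemma 1(ii) yields $V[\widehat f_{\beta/a}]\asymp f/(nh)$ for every fixed $a$.

In Theorem 1(i), the term $v/f$ can be dropped altogether. By (A.1), the Hessian of $\Phi_{JF}$ vanishes at $\mathbf 1$, so $|\xi|^2$ in (A.6) may be replaced by $(d+|\xi|)|\xi|^2$. By (A.4),

$$E[T]=O\big(f(d+N^{-1/2})/N+\beta^\infty\big).$$

Now $c_{p,JF}=p-1$ or $p-2$, so $\theta\ge p-2+\iota_2>2$. By (A.3), $N^{-1}=O(\beta^{p-2+\iota_2})$ and $f(d+N^{-1/2})=O(\beta(1+x))$. Hence $E[T]=O(\beta^{p-1+\iota_2}(1+x))=O(\beta^p\omega_\beta)$.

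## References

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Chen, S. X. (1999) "Beta kernel estimators for density functions", *Computational Statistics and Data Analysis*, 31, 131–145.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Cramér, H. (1946) *Mathematical Methods of Statistics*, Princeton: Princeton University Press.

Hirukawa, M. (2010) "Nonparametric multiplicative bias correction for kernel-type density estimation on the unit interval", *Computational Statistics and Data Analysis*, 54, 473–495. Correction: (2016), 95, 240–242.

Hirukawa, M. and Sakudo, M. (2014) "Nonnegative bias reduction methods for density estimation using asymmetric kernels", *Computational Statistics and Data Analysis*, 75, 112–123.

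Igarashi, G. (2016) "Bias reductions for beta kernel estimation", *Journal of Nonparametric Statistics*, 28, 1–30.

Igarashi, G. and Kakizawa, Y. (2015) "Bias corrections for some asymmetric kernel estimators", *Journal of Statistical Planning and Inference*, 159, 37–63.

Igarashi, G. and Kakizawa, Y. (2018) "Generalised gamma kernel density estimation for nonnegative data and its bias reduction", *Journal of Nonparametric Statistics*, 30, 598–639.

Igarashi, G. and Kakizawa, Y. (2019) "Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval", Department of Policy and Planning Sciences Discussion Paper Series No. 1358, University of Tsukuba.

Igarashi, G. and Kakizawa, Y. (2020) "Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval", *Journal of Nonparametric Statistics*, 32, 617–647.

Jones, M. C. and Foster, P. J. (1993) "Generalized jackknifing and higher order kernels", *Journal of Nonparametric Statistics*, 3, 81–94.

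Oehlert, G. W. (1992) "A note on the delta method", *The American Statistician*, 46, 27–29.

Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

Schucany, W. R. and Sommers, J. P. (1977) "Improvement of kernel type density estimators", *Journal of the American Statistical Association*, 72, 420–423.

Terrell, G. R. and Scott, D. W. (1980) "On improving convergence rates for nonnegative kernel density estimators", *The Annals of Statistics*, 8, 1160–1163.
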